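\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Log}{Log}

\title{A Short Proof of the Sample-Complexity Guarantee\\ for Taylor Series Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Pfrommer, Zhang, Tu, and Matni on Taylor Series Imitation Learning (TaSIL), which bounds the imitation gap of a policy trained to match the derivatives of an incrementally stable expert. The original proof first bounds an expected loss using local Rademacher complexities. We instead bound the probability of a large error directly, with one finite net and Jensen's inequality. A single argument covers both stability regimes and all derivative orders. It also gives a stronger result: under the same assumptions, $\mathcal{O}(\log(1/\varepsilon)/\delta)$ demonstrations suffice for an imitation gap of at most $\varepsilon$ with probability $1-\delta$, where the original bound is polynomial in $1/\varepsilon$.
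\end{abstract}

\section{Introduction}

Imitation learning fits a policy on the states an expert visits, but the policy is judged on the states it reaches by itself. Small training errors can therefore grow in closed loop. Pfrommer, Zhang, Tu, and Matni \cite{tasil} showed that this is prevented when the expert is incrementally stable and the learner matches enough of its derivatives. Their main result \cite[Theorems 4.2 and 4.3]{tasil} concerns a smooth class with $q$ parameters that contains the expert. After $n$ demonstrations, with probability $1-\delta$, the learned trajectory stays within $\tilde{\mathcal{O}}((q/(n\delta))^{1/\nu})$ of the expert's, where $\nu$ is determined by the expert's stability gain.

Most of their proof goes into a fast-rate bound on the \emph{expected} loss. This takes Dudley's entropy integral, localization, a sub-root fixed point, and a concentration theorem of Bousquet. The expectation is then turned into a tail bound by Markov's inequality, followed by a union bound over derivative orders and a lemma that inverts $n/\log n$.

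In this paper we observe that the expected loss is not needed. The stability argument only asks whether the error along the test trajectory exceeds a threshold. On the training trajectories the learned policy has zero error, so a nearby policy from a finite net never exceeds the threshold there. A fixed policy that exceeds it with probability $a$ passes $k$ independent trials with probability $(1-a)^k$. Summing over the net completes the statistical argument.

\paragraph{Contributions}
We prove one imitation gap bound (Theorem~\ref{thm:main}) from a short induction and a short counting lemma, using none of the steps listed in the second paragraph above. It implies both theorems of \cite{tasil} under their burn-in conditions, with explicit constants and without their factors of $\log n$ and of the Taylor order (Corollary~\ref{cor:original}). It also gives a sample complexity logarithmic in the accuracy (Corollary~\ref{cor:log}). Along the way we repair a Lipschitz estimate in the original proof. No step relies on a result of \cite{tasil} or on a cited generalization theorem.

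\subsection{Related work}

\paragraph{Stability and imitation learning}
The problem, the algorithm, and the idea of keeping the learner in a tube around the expert are from \cite{tasil}, which builds on incremental stability \cite{angeli} and on stability-constrained imitation \cite{tu}. Our Proposition~\ref{prop:gap} is their deterministic argument with its two cases merged, and we claim no new idea there. They also note that their expected-loss bound can be derived from a theorem of Haussler \cite{haussler}. This is the shortest earlier route we know, and it leaves the conversion from expected loss to imitation gap in place. Later work on smoothed model predictive control \cite{barrier} and on distributionally robust imitation \cite{aboudonia} quotes the TaSIL guarantees. We know of no later proof of them. Other analyses treat behavior cloning with the log-loss \cite{foster}, including with quantized actions under incremental stability \cite{cao}. In our argument the discretization occurs only in the analysis.

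\paragraph{Learning from interpolated examples}
Lemma~\ref{lem:net} is a form of the classical Occam bound for consistent hypotheses \cite{blumer}, applied to a finite cover in the manner of \cite{benedek}. Its use of Jensen's inequality is the usual proof of a maximal inequality \cite[Section 2.5]{blm}. The probability that a real-valued interpolant errs by more than a threshold was studied in \cite{abis,ab}, and more recently under the name \emph{cutoff loss} \cite{attias,hogsgaard}. Our contribution is to show that this elementary tool is enough for TaSIL and improves its guarantee.

\section{Problem formulation}

Consider the system $x_{t+1}=f(x_t,u_t)$ with $x_t\in\R^d$, $u_t\in\R^m$, and $x_0=\xi\in\calX$. Write $x_t^\pi(\xi)$ for the trajectory under $u_t=\pi(x_t)$, and $x_t^\star(\xi)$ for that of the expert $\pi_\star$. Vectors carry the Euclidean norm and tensors the operator norm. For a horizon $T\ge1$, the \emph{imitation gap} is
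\[
\Gamma_T(\xi;\pi):=\max_{1\le t\le T}\norm{x_t^\pi(\xi)-x_t^\star(\xi)}.
\]

The policy class is $\Pi=\{\pi_\theta:\theta\in\R^q,\ \norm{\theta}\le B_\theta\}$, where $B_\theta>0$ and $\pi_\theta(x)$ is $p+2$ times continuously differentiable in $(x,\theta)$. As in \cite{tasil}, we assume that $\pi_\star\in\Pi$ and that $\norm{x_t^\star(\xi)}\le B_X$ for all $t\ge0$ and $\xi\in\calX$. For $0\le j\le p$, set
\[
B_j:=\sup\norm{\partial_x^j\pi_\theta(x)},\qquad
L_j:=\sup\norm{\partial_x^{j+1}\partial_\theta\pi_\theta(x)},
\]
with suprema over $\norm{x}\le B_X$ and $\norm{\theta}\le B_\theta$.

The training initial conditions $\xi_1,\dots,\xi_n$ and the test initial condition $\xi$ are i.i.d., and probabilities are over all of them. The learned policy $\hat\pi=\pi_{\hat\theta}$ is any measurably chosen minimizer over $\Pi$ of $\sum_{i=1}^n\ell_p(\xi_i;\pi)$, where
\[
\ell_p(\xi;\pi):=\frac1{p+1}\sum_{j=0}^p\max_{0\le t<T}\norm{\partial_x^j(\pi-\pi_\star)(x_t^\star(\xi))}.
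\]
The expert has zero loss, and hence so does $\hat\pi$ on the training data. This is the only property of $\hat\pi$ that we use:
\begin{equation}\label{eq:interp}
\partial_x^j(\hat\pi-\pi_\star)(x_t^\star(\xi_i))=0\qquad(0\le j\le p,\ \ 0\le t<T,\ \ 1\le i\le n).
\end{equation}

Section~\ref{sec:single} reduces the imitation gap to a threshold condition on the expert trajectory, and Section~\ref{sec:gen} bounds the probability that this condition fails. The appendices contain all proofs.

\section{The imitation gap on a single trajectory}\label{sec:single}

The analysis of \cite{tasil} assumes that the expert closed loop is $\eta$-locally incrementally input-to-state stable. We need this only for equal initial conditions.

\begin{assumption}\label{as:iss}
There are $\eta>0$ and a class $\mathcal K$ function $\gamma$ (continuous, strictly increasing, and zero at $0$) with the following property. If $x_0=\xi\in\calX$ and $x_{k+1}=f(x_k,\pi_\star(x_k)+\Delta_k)$ with $\norm{\Delta_k}\le\eta$ for $0\le k<t$, then
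\[
\norm{x_t-x_t^\star(\xi)}\le\gamma\Big(\max_{0\le k<t}\norm{\Delta_k}\Big).
\]
\end{assumption}

Two regimes are considered in \cite{tasil}. We describe both by an exponent $\nu$ and a constant $H$.

\begin{assumption}\label{as:smooth}
One of the following holds.
\begin{itemize}
\item \emph{Rapid decay.} Here $p=0$, $r>0$, and every policy in $\Pi$ is $L_\pi$-Lipschitz. Put $\nu:=1/(1+r)$ and $H:=2L_\pi$.
\item \emph{Slow decay.} Here $p+1>r\ge1$, and the order-$p$ Taylor remainder of every policy in $\Pi$, at any base point and displacement $z$, has norm at most $L_{\partial^p\pi}\norm{z}^{p+1}/(p+1)!$. Put $\nu:=r$ and $H:=2L_{\partial^p\pi}/(p+1)!$.
\end{itemize}
In addition, constants $\mu,\alpha>0$ are given, with $\alpha\le1/2$ in the slow case, such that
\begin{equation}\label{eq:nbhd}
H\varepsilon^{p+1}+(\varepsilon/\mu)^\nu\le\gamma^{-1}(\varepsilon)\qquad\text{for all }0\le\varepsilon\le\alpha.
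\end{equation}
\end{assumption}

In both regimes $\nu<p+1$ and $\sum_{j=0}^p\alpha^j\le2$. The growth condition $\gamma(x)=\mathcal O(x^{1/\nu})$ imposed in \cite{tasil} serves only to ensure that $\mu$ and $\alpha$ exist.

We collect all derivative errors along the expert trajectory in one number,
\[
D(\xi;\pi):=\max_{0\le t<T}\sum_{j=0}^p\frac{\alpha^j}{j!}\norm{\partial_x^j(\pi-\pi_\star)(x_t^\star(\xi))}.
\]
Call a threshold $s\ge0$ \emph{admissible} if $\varepsilon=\mu s^{1/\nu}$ satisfies $\varepsilon\le\alpha$ and $H\varepsilon^{p+1}+s\le\eta$. Every sufficiently small threshold is admissible.

\begin{proposition}\label{prop:gap}
Let Assumptions~\ref{as:iss} and~\ref{as:smooth} hold, and let $\pi\in\Pi$. If $s$ is admissible and $D(\xi;\pi)\le s$, then $\Gamma_T(\xi;\pi)\le\mu s^{1/\nu}$.
\end{proposition}

This contains the single-trajectory bounds \cite[Theorems 3.1 and 3.2]{tasil}. Indeed, $D$ is the largest action error when $p=0$, and in general it is at most $\max_{t,j}\frac{2}{j!}\norm{\partial_x^j(\pi-\pi_\star)(x_t^\star(\xi))}$.

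\section{Generalization bounds for TaSIL}\label{sec:gen}

It remains to bound the probability that $D(\xi;\hat\pi)$ exceeds a threshold. The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:net}
Let $\Theta$ be a subset of the ball of radius $B$ in $\R^q$, and let $g_\theta:\calX\to\R$ be measurable for $\theta\in\Theta$. Let $\rho>0$ and $w\ge0$ be such that $\sup_{\calX}|g_\theta-g_{\theta'}|\le w$ whenever $\norm{\theta-\theta'}\le\rho$. Let $\zeta_1,\dots,\zeta_k,\zeta$ be i.i.d.\ with $k\ge1$, and let $\hat\theta\in\Theta$ be a measurable function of $\zeta_1,\dots,\zeta_k$ with $g_{\hat\theta}(\zeta_i)=0$ for all $i$. Then
\[
\Pr\big[g_{\hat\theta}(\zeta)>2w\big]\le\frac qk\log\Big(1+\frac{2B}{\rho}\Big).
\]
\end{lemma}

The resolution $\rho$ enters only through its logarithm, so we can take it exponentially small. Doing so for the functions $D(\cdot\,;\pi_\theta)$ gives the main result.

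\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:iss} and~\ref{as:smooth} hold. Fix $\delta\in(0,1)$ and put
\[
s_n:=4\sum_{j=0}^p\frac{\alpha^j}{j!}\min\Big\{B_j,\ \frac{2B_\theta B_XL_j}{e^{(n-1)\delta/q}-1}\Big\},
\]
where the minimum means $B_j$ if $n=1$. For every admissible $s\ge s_n$, with probability at least $1-\delta$,
\[
\Gamma_T(\xi;\hat\pi)\le\mu s^{1/\nu}.
\]
\end{theorem}

For fixed $\delta$, the imitation gap thus decays exponentially in $n$, uniformly in the horizon. Solving for $n$ gives a sample complexity.

\begin{corollary}\label{cor:log}
In the setting of Theorem~\ref{thm:main}, let $M:=B_\theta B_X\max_{j\le p}L_j/j!$, and let $\varepsilon>0$ be such that $(\varepsilon/\mu)^\nu$ is admissible. Then $\Gamma_T(\xi;\hat\pi)\le\varepsilon$ with probability at least $1-\delta$ whenever
\[
n>1+\frac q\delta\log\big(1+16M(\mu/\varepsilon)^\nu\big).
\]
\end{corollary}

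The corresponding requirement in \cite{tasil} is $n\gtrsim\varepsilon^{-\nu}/\delta$. Here the stability exponent $\nu$ only multiplies $\log(1/\varepsilon)$.

\subsection*{Rapidly and slowly decaying class $\mathcal K$ functions}

We now weaken Theorem~\ref{thm:main} to the form given in \cite{tasil}. Discard any index with $B_j=0$, since it contributes nothing to $s_n$. Put $A_j:=B_\theta B_XL_j/B_j$ and $\Log u:=\log\max\{e,u\}$. The following constants and normalizations are those of the full statements in \cite[Appendix B]{tasil}. In the rapid case, assume $\alpha\le\mu$ and $L_\pi\mu\ge1/2$, and set
\[
\kappa_{\alpha,0}:=q(\mu/\alpha)^{1/(1+r)},\qquad\kappa_{\eta,0}:=qL_\pi\mu/\eta.
\]
In the slow case, assume $(\alpha/\mu)^rp!\le2$, and set
\[
\kappa_{\alpha,j}:=\Big(\frac\mu\alpha\Big)^r\frac{pq}{j!},\qquad
\kappa_{\eta,j}:=\Big(\frac{L_{\partial^p\pi}}{(p+1)!}\,\frac{\mu^{p+1}}{(j!)^{(p+1)/r}}+\frac1{j!}\Big)\frac{pq}{\eta\delta}.
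\]

\begin{corollary}[Theorems 4.2 and 4.3 of \cite{tasil}, sharpened]\label{cor:original}
In the setting of Theorem~\ref{thm:main} and with these normalizations, choose $b_j\in\{1,B_j\}$ and suppose that
\begin{equation}\label{eq:burn}
n\ge640\,B_j\frac\kappa\delta\Log\frac{\kappa b_jA_j}{\delta}\qquad\text{for all }j\le p\text{ and }\kappa\in\{\kappa_{\alpha,j},\kappa_{\eta,j}\}.
\end{equation}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\Gamma_T(\xi;\hat\pi)\le\mu\max_{j\le p}\Big(\frac{32\,B_j\,q\Log A_j}{j!\,\delta n}\Big)^{1/\nu}.
\end{equation}
\end{corollary}

Up to a numerical constant, \eqref{eq:burn} is the burn-in condition of \cite{tasil}, which appears there with both choices of $b_j$. In our notation, their conclusions in the rapid and slow cases bound the gap by
\[
\mathcal O(1)\,\mu\Big(\frac{2B_0q\Log(A_0n/2)}{\delta n}\Big)^{1+r}
\qquad\text{and}\qquad
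\mathcal O(1)\,\mu\max_{j\le p}\Big(\frac{p\,B_jq\Log(A_jn)}{j!\,\delta n}\Big)^{1/r}.
\]
Both follow from \eqref{eq:rate}. As in their proofs, $\mathcal O(1)$ is a numerical constant raised to the power $1/\nu$. We read their logarithms as $\Log$, since otherwise they can be negative or undefined.

\paragraph{The Lipschitz estimate}
Appendix B of \cite{tasil} asserts that $\theta\mapsto\partial_x^j\pi_\theta(x)$ is $B_XL_j$-Lipschitz, by integrating from $x=0$. This requires $\partial_x^j\pi_\theta(0)$ to be independent of $\theta$, which their condition $\pi_\theta(0)=0$ ensures only for $j=0$. For example, $\pi_\theta(x)=\theta x$ has $L_1=0$ but $\partial_x\pi_\theta=\theta$. We integrate from the training state $\xi_1$ instead, where all interpolating policies agree to order $p$. This preserves the constants $L_j$ and makes the condition $\pi_\theta(0)=0$ unnecessary.

\paragraph{Expected loss}
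The expected-loss bounds \cite[Theorem 4.1 and Corollary 4.1]{tasil} play no part in our proof. For completeness, Appendix~\ref{app:mean} recovers them from the same net.

\section{Conclusion}

The realizable guarantee for TaSIL follows from exact interpolation, a finite net, and the stability induction. Bounding the failure probability directly shortens the proof and shows that the polynomial dependence on $1/\varepsilon$ came from passing through the expected loss. The improved rate relies on \eqref{eq:interp}, and we make no such claim for noisy or misspecified demonstrations.

\appendix

\section{Proof for Section~\ref{sec:single}}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Put $\varepsilon=\mu s^{1/\nu}\le\alpha$ and $x_t=x_t^\pi(\xi)$. We show by induction that $\norm{x_t-x_t^\star(\xi)}\le\varepsilon$ for $t\le T$. This is clear at $t=0$. Suppose it holds at all times $k<t$, and let $\Delta_k=(\pi-\pi_\star)(x_k)$. Expanding $\pi-\pi_\star$ around $x_k^\star(\xi)$ gives
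\[
\norm{\Delta_k}\le D(\xi;\pi)+H\varepsilon^{p+1}\le s+H\varepsilon^{p+1}\le\min\{\eta,\gamma^{-1}(\varepsilon)\}\qquad(k<t),
\]
where the last step is admissibility and \eqref{eq:nbhd}. Since $x_{k+1}=f(x_k,\pi_\star(x_k)+\Delta_k)$, Assumption~\ref{as:iss} gives the claim at time $t$.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

Let $\calN$ be a maximal subset of $\Theta$ with pairwise distances greater than $\rho$. Every point of $\Theta$ is within $\rho$ of $\calN$. The balls of radius $\rho/2$ around the points of $\calN$ are disjoint and lie in a ball of radius $B+\rho/2$, so $|\calN|\le(1+2B/\rho)^q$.

For $c\in\calN$ let $a_c:=\Pr[g_c(\zeta)>w]$. Let $\hat c$ be the point of $\calN$ nearest to $\hat\theta$, with ties broken in a fixed order. The event $\hat c=c$ forces $g_c(\zeta_i)\le w$ for all $i$, so $\Pr[\hat c=c]\le(1-a_c)^k\le e^{-ka_c}$. By Jensen's inequality,
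\[
\exp(k\,\Ex a_{\hat c})\le\Ex\exp(ka_{\hat c})=\sum_{c\in\calN}e^{ka_c}\,\Pr[\hat c=c]\le|\calN|.
\]
Finally, $g_{\hat\theta}(\zeta)>2w$ implies $g_{\hat c}(\zeta)>w$. As $\zeta$ is independent of $\hat c$, the latter event has probability $\Ex a_{\hat c}\le k^{-1}\log|\calN|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Proposition~\ref{prop:gap}, it suffices to show that $\Pr[D(\xi;\hat\pi)>s_n]\le\delta$. We always have $D\le s_1$, so let $n\ge2$. Condition on $\xi_1$ and let
\[
\Theta:=\{\theta:\norm{\theta}\le B_\theta,\ \ \partial_x^j(\pi_\theta-\pi_\star)(\xi_1)=0\text{ for all }j\le p\}.
\]
By \eqref{eq:interp}, $\hat\theta\in\Theta$ and $D(\xi_i;\hat\pi)=0$ for all $i$.

For $\theta,\theta'\in\Theta$, the function $\partial_x^j(\pi_\theta-\pi_{\theta'})$ vanishes at $\xi_1$. On the ball $\norm{x}\le B_X$, its derivative has norm at most $L_j\norm{\theta-\theta'}$, by the mean value inequality in the parameter ball. The ball $\norm{x}\le B_X$ contains $\xi_1$ and has diameter $2B_X$, so on it
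\begin{equation}\label{eq:lip}
\norm{\partial_x^j(\pi_\theta-\pi_{\theta'})(x)}\le2\min\{B_j,\ B_XL_j\norm{\theta-\theta'}\}.
\end{equation}
Take $\rho:=2B_\theta/(e^{(n-1)\delta/q}-1)$. By \eqref{eq:lip} and the triangle inequality, $|D(\cdot\,;\pi_\theta)-D(\cdot\,;\pi_{\theta'})|\le s_n/2$ whenever $\norm{\theta-\theta'}\le\rho$. Lemma~\ref{lem:net}, applied to the samples $\xi_2,\dots,\xi_n$, gives
\[
\Pr[D(\xi;\hat\pi)>s_n\mid\xi_1]\le\frac q{n-1}\log\Big(1+\frac{2B_\theta}\rho\Big)=\delta.
\]
Averaging over $\xi_1$ finishes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:log} and~\ref{cor:original}}

Write $y:=(n-1)\delta/q$. Each proof exhibits an admissible $s\ge s_n$.

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Since $\sum_j\alpha^j\le2$, we have $s_n\le16M/(e^y-1)\le(\varepsilon/\mu)^\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Put
\[
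v_j:=8B_j\min\Big\{1,\ \frac{4q\Log A_j}{n\delta}\Big\},\qquad s:=\max_{j\le p}\frac{v_j}{j!}.
\]
Then $\mu s^{1/\nu}$ is at most the right side of \eqref{eq:rate}.

\emph{The inequality $s\ge s_n$.} For $n=1$ this is immediate. For $n\ge2$, concavity and monotonicity of $a\mapsto\log(1+a)$ give $\min\{1,a/(e^y-1)\}\le\log(1+a)/y$ for $a\ge0$. Apply this with $a=2A_j$, and use $\log(1+2A_j)\le2\Log A_j$, $y\ge n\delta/(2q)$, and $\sum_j\alpha^j\le2$.

\emph{Admissibility.} Fix $j$ with $s=v_j/j!$, and let $\lambda:=(p+1)/\nu>1$. In both regimes, the definitions and normalizations give
\begin{equation}\label{eq:kappa}
\kappa_{\alpha,j}\ge\frac q{j!}\Big(\frac\mu\alpha\Big)^\nu\ge\frac q2,\qquad
\kappa_{\eta,j}\ge\frac q{4\eta}\Big(\frac{H\mu^{p+1}}{(j!)^\lambda}+\frac1{j!}\Big).
\end{equation}
Let $\kappa$ be the larger of $\kappa_{\alpha,j}$ and $\kappa_{\eta,j}$. We claim that $\kappa v_j\le q/4$. If $\kappa B_j\le1/32$, this follows from $v_j\le8B_j$. Otherwise $\kappa b_j\ge1/32$ for either choice of $b_j$, so
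\[
\Log(\kappa b_jA_j/\delta)\ge\Log(A_j/32)\ge\tfrac15\Log A_j,
\]
and \eqref{eq:burn} gives $\kappa v_j\le160q/640=q/4$. The first part of \eqref{eq:kappa} now yields $s\le(\alpha/\mu)^\nu$ and $v_j\le1$. The second yields
\[
H\mu^{p+1}s^\lambda+s\le v_j\Big(\frac{H\mu^{p+1}}{(j!)^\lambda}+\frac1{j!}\Big)\le\frac{4\eta\kappa v_j}q\le\eta.\qedhere
\]
\end{proof}

\section{Expected-loss bounds}\label{app:mean}

Nothing above depends on this appendix. The argument is the standard multiplicative Chernoff bound on a cover; compare \cite{haussler}.

\begin{proposition}
Let $g_\theta:\calX\to[0,1]$ be $L$-Lipschitz in $\theta$, where $L>0$ and $\theta$ ranges over a subset of the ball of radius $B$ in $\R^q$. Let $\Ex_n$ denote the average over $n$ i.i.d.\ samples. With probability at least $1-\delta$, for all $\theta$,
\[
\Ex g_\theta\le2\,\Ex_ng_\theta+\frac{3+2q\log(1+2BLn)+2\log(1/\delta)}n.
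\]
\end{proposition}

\begin{proof}
Take the net $\calN$ of Appendix~\ref{app:net} with $\rho=1/(Ln)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, each variable $\exp(n(\tfrac12\Ex g_c-\Ex_ng_c))$, $c\in\calN$, has mean at most $1$. With probability at least $1-\delta$ their sum is at most $|\calN|/\delta$, and then $\Ex g_c\le2\Ex_ng_c+\frac2n\log(|\calN|/\delta)$ for all $c\in\calN$. Passing from the nearest net point to $\theta$ costs at most $3/n$.
\end{proof}

Up to numerical constants, this is \cite[Theorem 4.1]{tasil}. For \cite[Corollary 4.1]{tasil}, put $B_{\ell,p}=\frac2{p+1}\sum_jB_j$ and $L_{\ell,p}=\frac{B_X}{p+1}\sum_jL_j$. Condition on $\xi_1$ and restrict to the set $\Theta$ of Appendix~\ref{app:main}. There $\ell_p$ is bounded by $B_{\ell,p}$, and by \eqref{eq:lip} it is $2L_{\ell,p}$-Lipschitz in $\theta$. The empirical loss of $\hat\pi$ is zero. Hence for $n\ge2$, with probability at least $1-\delta$ over the demonstrations,
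\[
\Ex_\xi\,\ell_p(\xi;\hat\pi)\le B_{\ell,p}\,\frac{3+2q\log(1+4nB_\theta L_{\ell,p}/B_{\ell,p})+2\log(1/\delta)}{n-1}.
\]

\end{document}
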